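# Dimension Reduction for Smooth Convex Optimization via Weighted Subspace Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reduction coloring lets one merge variables and constraints of a smooth convex program without loss, but the number of colors depends on the coordinates and on the scaling of the constraints. We replace the coloring of the variables by an arbitrary projection that fixes a given reference point, and we give the constraints positive weights. These reductions remain exact. Under a nondegeneracy condition, which holds for example when every variable has a finite bound, we prove that (i) one reduction has both the smallest subspace and the coarsest constraint coloring, and (ii) for analytic data, it can be computed in exact arithmetic from polynomially many derivative evaluations and linear programs. If no constraint is tight at the reference point, we also prove that (iii) no linear aggregation scheme through that point is smaller, provided the scheme uses every constraint and lifts primal–dual solutions under perturbation. On an explicit family, our method reduces $n$ variables to one, while reduction colorings remove none after any affine change of variables and any rescaling. If zero weights are allowed, minimizing the dimension becomes NP-hard.

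**Keywords:** color refinement, convex optimization, dimension reduction, fractional automorphisms

## 1 Introduction

We study programs of the form

$$\begin{aligned}&\text{minimize } F(x)\\&\text{subject to } G_i(x)\le b_i,\\&\qquad l\le x\le u,\end{aligned}$$

where $x\in\mathbb R^n$, and $F$ and all $G_i$ are convex and continuously differentiable.

Color refinement was used to shrink linear programs in [5] and convex quadratic programs in [9]. Zhu [16] proved a reduction theorem for all smooth convex programs and gave a refinement algorithm for polynomial ones. Zhu and Chen [17] added algorithms for several learning models, and van der Hulst [6] incorporated reflections for linear programs.

Three questions raised in [16, Section 5] motivate this paper. How should variables and constraints be transformed so that the coloring becomes coarser? Can refinement be carried out for non-polynomial programs? Can its running time avoid an exponential dependence on the degree?

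We address them together, by optimizing over all linear changes of variables about a reference point and all positive weightings of the constraints. Exactness of the resulting reductions follows from the averaging argument of [16]. The main point is that, for nondegenerate programs, this large family has a least member, which can be found for analytic data even though the subspace and the weights are both unknown.

Section 2 recalls earlier results. Section 3 states and proves the new reduction theorem, examines its hypotheses, and gives the algorithm. Section 4 lists open problems, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Color Refinement

A *coloring* is a partition of an index set into *colors*. One coloring *refines* another if each of its colors lies inside a color of the other. A vector is *color-constant* if its entries agree within each color. We write $E_{\mathcal Q}$ for the matrix that averages a vector over each color of $\mathcal Q$.

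Color refinement finds the coarsest coloring $\mathcal Q$ for which $E_{\mathcal Q}$ commutes with the adjacency matrix of a graph. Conversely, if any doubly stochastic matrix commutes with the adjacency matrix, the connected components of its support form such a coloring [4, 13, 15]. Lemma 2 below adapts this classical argument.

### 2.2 Dimension Reduction for Smooth Convex Programs

A coloring $\mathcal P$ of the constraints and a coloring $\mathcal Q$ of the variables form a *reduction coloring* if $b$, $l$ and $u$ are color-constant and, at each color-constant point $z$ of the box,

- $\nabla F(z)$ is color-constant;
- $G_i(z)$ depends only on the color of $i$;
- $\sum_{i\in S}\nabla G_i(z)$ is color-constant for each $S\in\mathcal P$.

**Theorem A** ([16, Theorem 1]; also [17, Theorem 3.3]). *Given a reduction coloring, keep one variable and one constraint per color. The color averages of an original optimum solve this reduced problem, and every reduced optimum lifts to an original optimum.*

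### 2.3 Reductions to Subspaces

Linear symmetry groups give subspace reductions of linear programs [1], and such groups can be found after normalizing by a canonical quadratic form [2]. We borrow this normalization in Proposition 2. Aggregation with prescribed weights, generally inexact, is classical [18].

The closest work on minimal subspaces is that of Permenter and Parrilo [12]. They compute a smallest admissible subspace of a semidefinite program, for orthogonal projections in a fixed inner product, by a closure iteration with a randomized variant. Minimal linear reductions of differential equations are computed in [11], and from random evaluations in [7]. Our use of random sample points follows [7, 12]. Affine subspaces whose image under a gradient map is again affine also appear in information geometry [10].

## 3 Methods

### 3.1 Programs with a Reference Point

We substitute away variables with $l_j=u_j$ and list the finite bounds among the constraints. The program then reads

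$$\text{minimize } F(x)\quad\text{subject to } g_i(x)\le 0,\quad 1\le i\le m.$$

A designated set $I_0$ of affine constraints defines the *domain* $B$, on which $F$ and all $g_i$ are convex and continuously differentiable. By default, $I_0$ consists of the bounds. If all functions are convex and smooth on $\mathbb R^n$, one may also take $I_0=\emptyset$. We write $g=(g_1,\dots,g_m)$ and let $J(z)$ be its $m\times n$ Jacobian.

We fix a *reference point* $x^0$ in the interior of $B$. It need not be feasible. The *standard* reference point has $j$th entry $(l_j+u_j)/2$, $l_j+1$, $u_j-1$ or $0$, according to which bounds are finite.

We translate so that $x^0=0$. A constraint is *tight* if $g_i(0)=0$. We divide every constraint that is not tight by $|g_i(0)|$.

The program is *nondegenerate* if $J(0)$ has rank $n$, or if $F$ is twice differentiable at $0$ and

$$\nabla^2F(0)+J(0)^\top J(0)\succ0 .$$

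This holds if every variable has a finite bound, and also if $\nabla^2F(0)\succ0$.

### 3.2 Weighted Reductions and Reduction Theorem

**Definition.** Consider a triple $(X,\mathcal P,\nu)$ in which

- $X$ is an $n\times n$ matrix with $X^2=X$, whose range we call $V$;
- $\mathcal P$ is a coloring of the constraints in which no color mixes $I_0$ with its complement;
- $\nu\in\mathbb R^m$ is positive and sums to $1$ on each color.

Put $g_S=\sum_{i\in S}\nu_ig_i$. The triple is a *reduction* if, for all $z\in V\cap B$ and $S\in\mathcal P$,

- **(R1)** $X^\top\nabla F(z)=\nabla F(z)$;
- **(R2)** $g_i(z)=g_S(z)$ for all $i\in S$;
- **(R3)** $X^\top\nabla g_S(z)=\nabla g_S(z)$.

It is *uniform* if $\nu$ is color-constant. It is *smallest* in a class of reductions if every member $(X^*,\mathcal P^*,\nu^*)$ of the class has $V^*\supseteq V$ and $\mathcal P^*$ refining $\mathcal P$.

**Definition.** Let $r=\dim V$, and factor $X=UR^\top$ with $U,R\in\mathbb R^{n\times r}$ and $R^\top U=I$. The *reduced problem* minimizes $F(Uy)$ over $y\in\mathbb R^r$, subject to $g_i(Uy)\le0$ for one $i$ from each color. It is again convex.

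**Theorem 1.** *Consider a program as in Section 3.1.*

*(a) Every reduction is exact. If $x$ is an original optimum, then $R^\top x$ is a reduced optimum. If $y$ is a reduced optimum, then $Uy$ is an original optimum.*

*(b) If the program is nondegenerate, it has a smallest reduction, whose subspace and coloring are unique.*

*(c) If, in addition, $F$ and all $g_i$ are analytic in the interior of $B$, Algorithm 1 finds a smallest reduction with probability one. It evaluates $\nabla F$, $g$ and $J$ at $O(n^2+m^2)$ points and uses at most one Hessian. The remaining work, in exact arithmetic, consists of polynomially many linear programs and linear systems of polynomial size.*

*(d) Suppose that the functions are rational polynomials of degree at most $d$, given as lists of monomials, that $x^0$ is rational, and that the gradients of the constraints in $I_0$ span $\mathbb R^n$. Then a smallest reduction can be found, with error probability at most $1/3$, in time polynomial in the input length and $d$.*

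*(e) Without nondegeneracy, (b) and (c) hold within the class of reductions whose matrix $X$ is symmetric.*

The next proposition shows that Theorem 1 contains Theorem A, including the transformed versions proposed in [16].

**Proposition 1.** *Make an invertible affine substitution of the variables, and multiply each constraint that is not tight by a positive number. Suppose the result has a reduction coloring $(\mathcal P,\mathcal Q)$ in which the constraints of $I_0$ have their own colors and meet the conditions on the whole color-constant subspace. If this subspace contains $x^0$, the coloring gives a uniform reduction with $\dim V=|\mathcal Q|$.*

*The subspace always contains $x^0$ in two cases: if no substitution is made and $x^0$ is standard, and if $B$ is a bounded box with center $x^0$.*

Without a substitution, the matrix of this reduction is the symmetric matrix $E_{\mathcal Q}$. So at the standard reference point, parts (b) and (e) never leave more variables than Theorem A. They can leave far fewer.

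**Example 3.1** (From $n$ variables to one). *Let $A$ be a matrix with positive entries and unit row sums. Let $\pi$ be a positive probability vector such that $c=A^\top\pi$ has distinct entries. Consider*

$$\text{minimize } \sum_jc_j(x_j-1)^4\quad\text{subject to } \sum_jA_{ij}e^{x_j}\le\tfrac32\ \text{ for all } i,\quad -1\le x\le1 .$$

*Take $X=\mathbf 1c^\top$ and three colors: the exponential constraints with weights $\pi$, the upper bounds with weights $c$, and the lower bounds with weights $c$. On the line $V=\mathbb R\mathbf 1$, the gradients in (R1) and (R3) are multiples of $c$, and (R2) is immediate. The reduced problem minimizes $(t-1)^4$ subject to $e^t\le3/2$ and $|t|\le1$, so $\log(3/2)\mathbf 1$ is optimal.*

*Section 3.4 shows that Theorem A removes no variable here, under any affine substitution and any rescaling.*

**Example 3.2** (A subspace that comes from no coloring). *Let $Q\succ0$ and*

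$$F(x)=\tfrac12x^\top Qx-c^\top x+\log\left(1+e^{a^\top x}\right),$$

*with no constraints. Let $X$ project onto $V=\operatorname{span}(Q^{-1}a,Q^{-1}c)$ along $\{a,c\}^\perp$. On $V$ the gradient lies in $\operatorname{span}(a,c)$, so two variables suffice. In the given coordinates, Theorem A keeps all $n$ variables whenever $\nabla F(0)=a/2-c$ has distinct entries.*

Our second theorem shows that reductions exhaust a natural class of linear methods.

**Definition.** A *linear scheme* consists of $U,R\in\mathbb R^{n\times r}$ with $R^\top U=I$, and nonnegative $M,\Lambda\in\mathbb R^{m\times k}$ with $\Lambda^\top M=I$. We require that $M$ and $\Lambda$ have no zero rows, and that no column of $\Lambda$ mixes $I_0$ with its complement. For $\alpha\in\mathbb R^r$ and $\beta\in\mathbb R^k$, compare the two programs

$$\min\{F(Uy)+\alpha^\top y:\ \Lambda^\top g(Uy)\le\beta\},\qquad\min\{F(x)+\alpha^\top R^\top x:\ g(x)\le M\beta\}.$$

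The scheme is *lossless* if, for all $\alpha$ and $\beta$, every Karush–Kuhn–Tucker (KKT) pair $(y,\lambda)$ of the first program with $Uy\in B$ lifts to a KKT pair $(Uy,\Lambda\lambda)$ of the second.

**Theorem 2.** *Suppose that no constraint is tight. Every reduction gives a lossless scheme with $r=\dim V$ and $k=|\mathcal P|$, and every lossless scheme gives a reduction of the same size. Hence, for a nondegenerate program, a smallest reduction minimizes $r$ and $k$ simultaneously among all lossless schemes.*

### 3.3 Proof of Exactness and Completeness

We prove Theorem 1(a), Proposition 1 and Theorem 2 here. The rest of Theorem 1 is proved in Sections 3.5–3.7.

#### 3.3.1 Exactness

Let $x$ be feasible and put $z=Xx$.

We first show that $z\in B$. Let $S\subseteq I_0$ be a color and $i\in S$. The affine functions $g_i$ and $g_S$ agree near $0$ in $V$, so they agree on all of $V$. By (R3), $g_S(Xx)=g_S(x)$. Hence $g_i(z)=g_S(x)\le0$.

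Since $X(x-z)=0$, convexity and (R1) give

$$F(x)\ge F(z)+\nabla F(z)^\top(x-z)=F(z).$$

Likewise, (R2) and (R3) give $g_i(z)=g_S(z)\le g_S(x)\le0$ for every color $S$ and $i\in S$. So $X$ preserves feasibility and does not increase $F$.

Finally, $y$ is feasible for the reduced problem exactly when $Uy$ is feasible for the original. Indeed, the colors inside $I_0$ force $Uy\in B$, and then (R2) applies. Theorem 1(a) follows because $Xx=U(R^\top x)$. □

#### 3.3.2 Transformed Colorings

Suppose that the color-constant subspace contains $x^0=0$, and let $T$ be the linear part of the substitution. Put $X=TE_{\mathcal Q}T^{-1}$. By the chain rule, $X^\top\nabla f=\nabla f$ says exactly that the gradient of $f$ is color-constant in the new coordinates.

The rescaled constraints of one color agree at $0$. Since we normalized each $|g_i(0)|$ to $1$ and did not rescale tight constraints, their scale factors are equal. So (R1)–(R3) hold with uniform weights.

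The standard reference point is color-constant because $l$ and $u$ are. Now let $B$ be a bounded box, and consider

$$\varphi=-\sum_{i\in I_0}\log(-g_i).$$

Rescaling changes $\varphi$ only by a constant. The color-constant subspace meets the interior of $B$, since averaging an interior point keeps every bound strict. On this subspace, $\nabla\varphi$ is a combination of the color sums of the rescaled gradients, so it is color-constant in the new coordinates. At the minimizer of $\varphi$ over the subspace, the gradient is also orthogonal to the subspace, and therefore vanishes. That minimizer is thus the center of $B$. This proves Proposition 1. □

#### 3.3.3 Completeness

Given a reduction, let $M$ be the $0/1$ incidence matrix of $\mathcal P$ and put $\Lambda=\operatorname{diag}(\nu)M$. Let $(y,\lambda)$ be a KKT pair of the first program with $z=Uy\in B$, and write

$$w=\nabla F(z)+J(z)^\top\Lambda\lambda .$$

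Stationarity says that $U^\top w+\alpha=0$. By (R1) and (R3), $w=RU^\top w=-R\alpha$, which is stationarity for the second program. By (R2), $g(z)=M\Lambda^\top g(z)$, so feasibility and complementary slackness also carry over.

Conversely, take a lossless scheme. If $\Lambda_{iS}>0$ and $M_{iS'}>0$, then $(\Lambda^\top M)_{SS'}>0$, so $S=S'$. Thus row $i$ of each matrix has exactly one nonzero entry, in the same column. These columns define a coloring $\mathcal P$ with $k$ colors. (This is the familiar structure of nonnegative idempotents [3].)

Fix $z=Uy\in B$ and $\lambda\ge0$, and define $w$ as above. Choose $\alpha=-U^\top w$ and $\beta=\Lambda^\top g(z)$, so that $(y,\lambda)$ is a KKT pair. With $X=UR^\top$, stationarity of the lifted pair reads $w=X^\top w$. As $\lambda\ge0$ is arbitrary, $X^\top$ fixes $\nabla F(z)$ and each column of $J(z)^\top\Lambda$.

Taking $\lambda>0$ makes all lifted multipliers positive, so $g_i(z)=M_{iS}\beta_S$ for $i\in S$. At $z=0$ we have $|g_i(0)|=1$, so $M_{iS}$ is constant over $i\in S$. The weights $\nu_i=M_{iS}\Lambda_{iS}$ now satisfy (R1)–(R3). This proves Theorem 2. □

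#### 3.3.4 A Linear Reformulation

The *averaging matrix* $Y$ of $(\mathcal P,\nu)$ has $Y_{ik}=\nu_k$ if $i$ and $k$ share a color, and $Y_{ik}=0$ otherwise. For a point $z\in B$, consider the equations

$$Xz=z,\qquad X^\top\nabla F(z)=\nabla F(z),\qquad Yg(z)=g(z),\qquad J(z)X=YJ(z).\tag{$E_z$}$$

For fixed $z$, they are linear in $(X,Y)$, and they are preserved under taking powers.

**Lemma 1.** *A triple is a reduction if and only if $(E_z)$ holds for all $z\in V\cap B$. In that case, $\nabla^2F(0)X$ and $\nabla^2g_S(0)X$ are symmetric whenever these Hessians exist.*

*Proof.* Conditions (R2) and (R3) say that $Yg(z)=g(z)$ and $YJ(z)X=YJ(z)$. Differentiating the first along $V$ gives $J(z)X=YJ(z)X$ at interior points of $B$, and by continuity on all of $V\cap B$. Hence $J(z)X=YJ(z)$. Conversely, this equation gives $YJ(z)X=J(z)X^2=YJ(z)$.

Differentiating (R1) along $V$ at $0$ gives $\nabla^2F(0)X=X^\top\nabla^2F(0)X$, which is symmetric. The same argument applies to (R3). □

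### 3.4 Necessity of Each Condition

- **Non-uniform weights.** Consider a uniform reduction of Example 3.1. The bounds have Jacobian $J_0=\binom{I}{-I}$, and their block $Y_0$ of $Y$ is symmetric. By Lemma 1, $2X=J_0^\top Y_0J_0$ is symmetric. So (R1) puts $\nabla F(0)=-4c$ in $V$. At $z=c$, the $2n$ bounds take the distinct values $\pm c_j-1$. Hence $Y_0=I$ and $X=I$.

  In a transformed reduction coloring of this example, no bound can share a color with an exponential constraint, since the latter is strictly convex on every line. No constraint is tight. Proposition 1 therefore shows that every such coloring keeps all $n$ variables.

- **Positive weights.** Exactness survives if zero weights are allowed, but deciding whether a reduction with $\dim V=1$ exists becomes NP-hard. Given positive integers $a_1,\dots,a_n$, take $I_0=\emptyset$ and minimize $x_0$ subject to
  $$\pm x_0\le1,\qquad x_j\le1\ \ (1\le j\le n),\qquad x_0+4\sum_{j\ge1}a_jx_j\le1,$$
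  with the origin as reference point. If $\dim V=1$, then (R1) gives $X=ve_0^\top$ with $v_0=1$. By (R3), only the constraints $\pm x_0\le1$ can have positive weight, so every color contains one of them. By (R2), $v_j=\pm1$ and $1+4\sum_{j\ge1} a_jv_j=\pm1$, which forces $\sum_{j\ge1} a_jv_j=0$. Conversely, any such signs give a one-dimensional reduction. This is the NP-complete Partition problem [8].

- **The reference point.** For an unconstrained problem with optimum $x^*$, the choice $x^0=x^*$ makes $X=0$ a reduction. Choosing the best reference point therefore includes solving the problem.

- **Nondegeneracy.** For $F(x)=(x_1-1)^2$ on $\mathbb R^2$, every non-vertical line through $0$ is the subspace of a reduction, while $\{0\}$ is not. There is no smallest reduction.

- **Analyticity.** For $F(x)=\frac12\|x\|^2-x_1$ on $\mathbb R^2$, the smallest subspace is the first axis. Add $\varepsilon x_2\psi(x)$, where $\psi$ is a smooth bump around a point of that axis, supported away from $0$ and from any given finite set of query points. For small $\varepsilon$, the function stays convex, but the smallest subspace becomes $\mathbb R^2$. So finitely many evaluations cannot certify a reduction for general smooth data.

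### 3.5 Weighted Subspace Refinement

Fix a matrix $H\succeq0$ with $H+J(0)^\top J(0)\succ0$. Call a reduction *$H$-symmetric* if $HX=X^\top H$.

For a nondegenerate program, we take $H=0$ if $J(0)$ has rank $n$, and $H=\nabla^2F(0)$ otherwise. By Lemma 1, every reduction is then $H$-symmetric. For Theorem 1(e), we take $H=I$. It thus suffices to find a smallest $H$-symmetric reduction.

For a finite set $D\subseteq B$ containing $0$, let $\mathcal C(D)$ be the set of all pairs of matrices $(X,Y)$ such that

- $Y$ is row-stochastic, with no nonzero entry joining $I_0$ to its complement;
- $HX=X^\top H$;
- $(E_z)$ holds for all $z\in D$.

We do not require idempotence here, so $\mathcal C(D)$ is a polyhedron. It contains $(I,I)$. By Lemma 1, it also contains the pair of every $H$-symmetric reduction whose subspace contains $D$.

**Algorithm 1** Weighted subspace refinement

> **Initialize:** $D\leftarrow\{0\}$
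>
> **loop**
>
> 1. Compute $(\bar X,\bar{\mathcal P},\bar\nu)$ from $D$ by Lemma 2. Let $\bar V$ be its subspace and $\bar Y$ its averaging matrix.
> 2. Draw $z\in\bar V\cap\operatorname{int}B$ from a distribution with a density on $\bar V$.
> 3. If $(\bar X,\bar Y)$ satisfies $(E_z)$, **return** $(\bar X,\bar{\mathcal P},\bar\nu)$.
> 4. Otherwise, set $D\leftarrow D\cup\{z\}$.

The following lemma supplies step 1.

**Lemma 2.** *Using $O(m^4)$ linear programs and linear algebra, one can compute a triple $(\bar X,\bar{\mathcal P},\bar\nu)$ with $\bar X^2=\bar X$, $\bar\nu>0$ and $(\bar X,\bar Y)\in\mathcal C(D)$ that has the following property. For every $H$-symmetric reduction $(X^*,\mathcal P^*,\nu^*)$ with $D\subseteq V^*$, we have $\bar V\subseteq V^*$, and $\mathcal P^*$ refines $\bar{\mathcal P}$.*

*Proof.* We construct the coloring and weights, then the projection, and finally check minimality.

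*The coloring and weights.* Start with the set $\Sigma$ of all index pairs $(i,k)$. Let $\mathcal C_\Sigma$ consist of the members of $\mathcal C(D)$ whose matrix $Y$ vanishes outside $\Sigma$. Whenever $Y_{ik}=0$ throughout $\mathcal C_\Sigma$, delete both $(i,k)$ and $(k,i)$ from $\Sigma$. Each test is one linear program, and the process stops after $O(m^4)$ tests.

By induction on the deletions, every pair in $\mathcal C(D)$ whose matrix $Y$ has symmetric support remains in $\mathcal C_\Sigma$. This applies to $(I,I)$, so $\Sigma$ contains the diagonal. It also applies to $(X^*,Y^*)$, because $\nu^*$ is positive.

Averaging one witness for each entry of the final $\Sigma$ gives a pair $(X,Y)\in\mathcal C(D)$ in which $Y$ has support exactly $\Sigma$. (If $m=0$, take $X=I$.) Let $\bar{\mathcal P}$ be the set of connected components of $\Sigma$. Then $\mathcal P^*$ refines $\bar{\mathcal P}$.

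Since $\Sigma$ is symmetric, $Y$ is block diagonal, and each block is an irreducible stochastic matrix with positive diagonal. Therefore $Y^t\to\bar Y$, the averaging matrix whose weights $\bar\nu>0$ are the stationary distributions of the blocks.

*The projection.* Put

$$Z=\bigcap_{z\in D}\ker J(z),\qquad Z'=\{x:\ x^\top Hw=0\text{ for all }w\in Z\}.$$

As $0\in D$, the form $H$ is positive definite on $Z$. Hence $\mathbb R^n=Z\oplus Z'$, and a vector $v\in Z'$ is determined by the values $J(z)v$ for $z\in D$. Every matrix $X$ occurring in $\mathcal C(D)$ preserves $Z$, by $(E_z)$. It then preserves $Z'$ as well, because $HX=X^\top H$.

For $z\in D$, let $p_z$ be the component of $z$ in $Z$, and define $q_z\in Z$ by

$$q_z^\top Hw=\nabla F(z)^\top w\quad\text{for all }w\in Z.$$

Let $L$ be the span of all $p_z$ and $q_z$. Every $X$ occurring in $\mathcal C(D)$ fixes $L$ pointwise. It fixes $p_z$ because it fixes $z$ and preserves the decomposition. It fixes $q_z$ because, for $w\in Z$,

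$$(Xq_z)^\top Hw=q_z^\top HXw=\nabla F(z)^\top Xw=\nabla F(z)^\top w .$$

In our pair $(X,Y)$, replace the restriction of $X$ to $Z$ by the $H$-orthogonal projection of $Z$ onto $L$. The new pair still lies in $\mathcal C(D)$:

- The equation $HX=X^\top H$ holds on each of the two $H$-orthogonal summands.
- The equation $Xz=z$ holds because $p_z\in L$.
- For $w\in Z$, we have $\nabla F(z)^\top Xw=\nabla F(z)^\top w$ because $q_z\in L$.
- For $w\in Z$, both sides of $J(z)Xw=YJ(z)w$ vanish.

All powers $(X^t,Y^t)$ lie in $\mathcal C(D)$. On $Z$, the sequence $X^t$ is constant. On $Z'$, it converges, because $J(z)X^tv=Y^tJ(z)v$ converges for every $z\in D$. Its limit $\bar X$ is idempotent, and $(\bar X,\bar Y)\in\mathcal C(D)$. No limit needs to be computed: for $v\in Z'$, the vector $\bar Xv$ is the unique solution in $Z'$ of

$$J(z)\bar Xv=\bar YJ(z)v\quad\text{for all }z\in D.$$

*Minimality.* We have $\bar V=L\oplus(\bar V\cap Z')$, and $X^*$ fixes $L$. Let $v\in\bar V\cap Z'$ and $z\in D$. The vector $J(z)v=\bar YJ(z)v$ is constant on the colors of $\bar{\mathcal P}$, hence on those of $\mathcal P^*$. Therefore

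$$J(z)X^*v=Y^*J(z)v=J(z)v .$$

Both $X^*v$ and $v$ lie in $Z'$, so they are equal. Thus $\bar V\subseteq V^*$. □

**Lemma 3.** *Run Algorithm 1 with any rule for choosing $z\in\bar V\cap B$. At most $n^2+m^2$ points are added to $D$. In every round, each $H$-symmetric reduction has $V^*\supseteq\bar V$ and $\mathcal P^*$ refining $\bar{\mathcal P}$.*

*Proof.* Initially $D=\{0\}\subseteq V^*$. If $D\subseteq V^*$, Lemma 2 gives both inclusions, so the next point also lies in $V^*$. This proves the second claim by induction.

Adding a point intersects $\mathcal C(D)$ with an affine subspace that misses its member $(\bar X,\bar Y)$. This lowers the dimension of $\mathcal C(D)$. The dimension starts at no more than $n^2+m^2$, and the polyhedron is never empty. □

### 3.6 Time Complexity of Refinement

*Proof of Theorem 1(c).* Suppose the current triple is not a reduction. By Lemma 1 and continuity, some entry of $(E_z)$ is violated in the convex, relatively open set $\bar V\cap\operatorname{int}B$. The violation is an analytic function of $z$, so its zero set has measure zero. Thus, with probability one, the algorithm returns only when it holds a reduction. By Lemma 3, this reduction is smallest, and there are at most $n^2+m^2+1$ rounds. Lemma 2 bounds the work in each round. □

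*Proof of Theorem 1(d).* Here $H=0$, and the constant Jacobian $J_0$ of the constraints in $I_0$ is injective. From $J_0\bar X=\bar Y_0J_0$ we get

$$\bar V=\{v:\ J_0v\text{ is constant on each color inside }I_0\}.$$

So $\bar V$ has a basis whose bit length is bounded by a fixed polynomial in the input length, independently of the round.

Draw the coefficients of $z$ uniformly from $\{1,\dots,N\}$, where $N=3d(n^2+m^2+1)$. Scale the basis beforehand by a rational factor of polynomial length, so that all such points lie in $B$. Every point of $D$ then has polynomial length, and so does every linear program and linear system in Lemma 2.

A nonzero polynomial of degree at most $d$ vanishes at such a random point with probability at most $d/N$ [14]. A union bound over the rounds gives error probability at most $1/3$. □

The linear programs in Lemma 2 have $n^2+m^2$ unknowns, and we do not claim that Algorithm 1 is faster than solving a single instance. Its output does serve all the perturbed instances in Theorem 2. If one only wants to optimize over coordinates and scalings, as in Proposition 1, no linear programs are needed.

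**Proposition 2.** *Suppose that the data are analytic in the interior of $B$ and that*

$$H_u=\nabla^2F(0)+\sum_i\nabla^2g_i(0)+J(0)^\top J(0)\succ0.$$

*Then a smallest uniform reduction exists. In exact arithmetic, it can be found with probability one in at most $\dim V+|\mathcal P|+1$ rounds. Each round evaluates $g$ and one gradient of the Lagrangian, and solves one linear system with the fixed matrix $H_u$.*

*Proof.* For a uniform reduction, $Y$ is symmetric, so $J(0)^\top J(0)X=J(0)^\top YJ(0)$ is symmetric. Together with Lemma 1, this shows that $H_uX$ is symmetric. Hence $X$ is the $H_u$-orthogonal projection onto $V$, and $X^\top w=w$ is equivalent to $H_u^{-1}w\in V$.

Start with $V=\{0\}$ and the coloring that only separates $I_0$ from its complement. In each round, draw $z\in V\cap\operatorname{int}B$ and a color-constant $\lambda\in\mathbb R^m$ independently, from distributions with densities. Adjoin

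$$H_u^{-1}\left(\nabla F(z)+J(z)^\top\lambda\right)$$

to $V$, and split the colors according to the values $g_i(z)$. Stop when nothing changes.

By induction, every uniform reduction has $V^*\supseteq V$ and $\mathcal P^*$ refining $\mathcal P$. If the current subspace and coloring, with the $H_u$-orthogonal projection, violate (R1), (R2) or (R3), then analyticity forces a change with probability one. Each change increases $\dim V+|\mathcal P|$. □

### 3.7 Uniqueness of the Smallest Reduction

We now prove Theorem 1(b), which does not assume analyticity. Run Algorithm 1 with a different rule: choose a point of $\bar V\cap B$ that violates $(E_z)$ whenever one exists. By Lemma 3, the process stops. By Lemma 1, its final triple is a reduction, and by Lemma 3 again, it is smallest.

Two smallest reductions have subspaces that contain each other and colorings that refine each other. Their subspaces and colorings therefore coincide.

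Taking $H=I$ in this argument and in the proof of (c) gives Theorem 1(e). □

## 4 Future Work

- Constraints that are tight at the reference point receive free weights but keep their given scale. It would be useful to optimize over these scales too.
- The weights might be computable without linear programs of quadratic size. We have not run experiments.
- Theorem 1(d) bounds bit complexity only when the domain constraints have rank $n$. The general polynomial case remains open.
- The proof of exactness also works when the weights depend on $z$. We do not know an efficient way to find such reductions.

## 5 Conclusion

We extended exact dimension reduction for smooth convex programs from colorings of the variables to arbitrary projections with positively weighted constraints. For a nondegenerate program and a given reference point, these reductions have a smallest member, which can be computed when the data are analytic. If no constraint is tight at that point, it is optimal among lossless linear schemes. It can have one variable where every transformed reduction coloring has $n$.
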